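\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,geometry}
\allowdisplaybreaks

\title{Sharp $L^p$ approximation rates for infinite dimensional Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\X}{\mathfrak X}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left|#1\right|}
\DeclareMathOperator{\BL}{BL}

\keywords{Neural networks, global universal approximation, approximation rates, Fr\'echet space, quantization, cotype}

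\begin{document}

\begin{abstract}
Galimberti proved that shallow neural networks with a bounded separating activation function are dense in $L^p(\mu)$ for every Radon probability measure $\mu$ on a Fr\'echet space. We bound the number of neurons in this theorem, under a weaker hypothesis on the activation. A bounded Lipschitz function can be approximated to the order of the $n$-point quantization error of $\mu$, plus $1/n$, with $\exp(n^{O(1)})$ neurons on every locally convex space, and with $n^{O(1)}$ neurons on Hilbert spaces and on all subspaces of $L^1$. Both bounds are optimal up to the constants in the exponents. In particular, for measures on an infinite dimensional $L^q$ space whose quantization errors are $O((\log n)^{-\alpha})$, the best rate that can be guaranteed with $N$ neurons is $(\log N)^{-\alpha}$ if $q\le2$ and $(\log\log N)^{-\alpha}$ if $q>2$. The lower bounds put no restriction on the weights. The upper bounds extend to Banach-valued maps with the same number of neurons.
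\end{abstract}
\maketitle

\section{Introduction}

Let $\beta:\R\to\R$ be bounded, measurable and not almost everywhere constant. By a theorem of Hornik \cite{Hornik}, which builds on work of Cybenko \cite{Cybenko}, the networks
\[
x\longmapsto\sum_{j=1}^N\alpha_j\beta(a_j^\top x+b_j),\qquad N\ge1,
\]
are dense in $L^p(\mu)$ for every finite measure $\mu$ on $\R^d$ and $1\le p<\infty$. Benth, Detering and Galimberti \cite{BDG} replaced $\R^d$ by a Fr\'echet space $\X$, with neurons of the form $x\mapsto\langle\ell,\sigma(Ax+b)\rangle$ for an activation function $\sigma:\X\to\X$. For these architectures Galimberti \cite[Theorem 2.2]{Gal} proved density in $L^p(\mu)$ whenever $\mu$ is a Radon probability measure and $\sigma$ is Borel, bounded and \emph{separating}, a condition of sigmoidal type. His proof is by duality and gives no information on the number $N$ of neurons.

In this paper we prove a quantitative version of that theorem, in its full generality, and we show that it is sharp. The only feature of $\mu$ that we use is its quantization error $e_n$, the $L^p(\mu)$-mean distance to the best set of $n$ points. Theorem~\ref{thm:main} approximates every bounded Lipschitz function with error $O(e_n+1/n)$ using
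\[
N=\exp(O(n^3))\ \text{ neurons on any space},\qquad N=n^{O(1)}\ \text{ neurons on subspaces of }L^1 .
\]
The second class contains the Hilbert spaces and the spaces $L^q$ with $1\le q\le2$. No basis is needed, and $\mu$ need not have moments or lie close to a subspace of small dimension.

The gap between the two bounds is real. Theorem~\ref{thm:lower} shows that $\exp(n^{\Omega(1)})$ neurons can be necessary in $L^q$ for every $q>2$, even for the target $\min(1,\norm x)$. Consider measures with $e_n=O((\log n)^{-\alpha})$, the typical behaviour of laws of Gaussian processes \cite{LP}. The best rate that holds for all such measures, all separating activations and all bounded Lipschitz targets is then
\[
(\log N)^{-\alpha}\quad\text{on }L^q,\ 1\le q\le2,\qquad\qquad
(\log\log N)^{-\alpha}\quad\text{on }L^q,\ 2<q\le\infty,\text{ and on }C[0,1].
\]
Thus the geometry of the input space decides whether the width is singly or doubly exponential in the accuracy.

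{\bf Related literature:} Density theorems with infinite dimensional inputs are available on compact sets \cite{BDG,BX,Ismailov}, in weighted spaces \cite{CST,ST}, and in Orlicz spaces over general measurable spaces \cite{AS}. The qualitative part of our result, Corollary~\ref{cor:density}, can also be deduced from Hornik's theorem, and our contribution lies in the bounds.

Rates have been obtained under structural assumptions on the target or on the inputs. Following Barron \cite{Barron}, the rate $N^{-1/2}$ is known for targets with a suitable integral representation: see Korolev \cite{Korolev} on Banach spaces, Neufeld and Schmocker \cite{NS} on unbounded Euclidean domains, and the recent ridgelet analysis on Hilbert spaces of Sonoda {\it et al.} \cite{SGXII}. Mhaskar and Hahm \cite{MH} obtained logarithmic rates for functionals on smoothness classes, and Adcock, Griebel and Maier \cite{AGM} treat Lipschitz operators under Gaussian measures. Lanthaler \cite{Lanthaler} derives exponential lower bounds for Lipschitz operators from metric entropy. Shallow approximation of functions of the Euclidean norm is studied in \cite{ES,SES}. To our knowledge, neither a polynomial bound valid for all measures on a Hilbert space nor the change of behaviour at $q=2$ has appeared before.

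Several of our tools come from the theory of algorithms, where $q=2$ is the known threshold for sketching the $\ell^q$ norm \cite{Indyk,BJKS}. The upper bound uses Indyk's stable projections \cite{Indyk}, the binary codes of Raginsky and Lazebnik \cite{RL}, and the scale-by-scale search for a near neighbour of Kushilevitz, Ostrovsky and Rabani \cite{KOR}. The passage from waves to neurons combines a ridgelet-type representation (compare \cite{SM}) with Maurey's sampling argument (see \cite{Barron}). In the lower bound, hiding a coordinate vector in Gaussian noise is an idea from sketching \cite{ANPW}, and the power series that we use plays the role of the dual polynomial for the OR function \cite{Spalek}.

{\bf Outline} Section~\ref{sec:upper} proves the upper bounds and recovers the theorem of \cite{Gal}. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:general} treats quasi-Polish domains and Banach codomains, and Section~\ref{sec:example} gives an example. The standard results that we quote are stated in the Appendix as (A1)--(A5).

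\section{A quantitative approximation result}\label{sec:upper}

Let $\X$ be a real Hausdorff locally convex space, for instance a Fr\'echet space, with dual $\X'$ and algebra of continuous operators $\mathcal L(\X)$. Given a Borel map $\sigma:\X\to\X$, a \emph{neuron} is a function
\[
\mathcal N_{\ell,A,b}(x)=\langle\ell,\sigma(Ax+b)\rangle,\qquad \ell\in\X',\ A\in\mathcal L(\X),\ b\in\X .
\]
We write $\mathfrak N_N(\sigma)$ for the linear combinations of at most $N$ neurons, and $\mathfrak N(\sigma)=\bigcup_N\mathfrak N_N(\sigma)$. Throughout, $1\le p<\infty$ is fixed. For a Borel probability measure $\mu$ we set
\[
\mathcal E_N(f)=\inf_{F\in\mathfrak N_N(\sigma)}\norm{f-F}_{L^p(\mu)} .
\]

\begin{definition}\label{def:nondeg}
The activation $\sigma$ is non-degenerate if there are $\ell\in\X'$ and $u,v\in\X$ such that $\beta(t)=\langle\ell,\sigma(tu+v)\rangle$ is bounded on $\R$ and not almost everywhere constant.
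\end{definition}

Every activation allowed in \cite{Gal} is non-degenerate. Indeed, the separating property provides a vector $u$ such that $\sigma(tu)$ has two different limits as $t\to\pm\infty$, and we may take $v=0$ and any $\ell$ that distinguishes them. For bounded $\sigma$ the condition cannot be weakened. If it fails, all neurons are almost everywhere constant for the uniform distribution on a segment.

For a continuous seminorm $\rho$ on $\X$, let $\BL(\rho)$ be the set of functions $f:\X\to[-1,1]$ with $|f(x)-f(y)|\le\rho(x-y)$ for all $x,y$. Other Lipschitz constants are obtained by rescaling $\rho$. The (truncated) \emph{quantization error} of $\mu$ is
\[
e_n(\mu,\rho)=\inf_{c_1,\dots,c_n\in\X}\Big\|1\wedge\min_i\rho(\,\cdot-c_i)\Big\|_{L^p(\mu)} .
\]
Without the truncation at $1$ we get the usual quantization error $\bar e_n(\mu,\rho)\ge e_n(\mu,\rho)$, see \cite{GL}. On a normed space we take $\rho$ to be the norm and drop it from the notation.

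We call $\rho$ an \emph{$L^1$-seminorm} if $\rho(x)=\norm{Sx}_{L^1}$ for a linear map $S$ from $\X$ into some $L^1$ space. By (A5), this covers all Hilbertian seminorms and the norm of $L^q$ for $1\le q\le2$.

\begin{theorem}\label{thm:main}
Let $\sigma$ be non-degenerate. There is $\kappa>0$, depending only on $p$ and on the function $\beta$ of Definition~\ref{def:nondeg}, with the following property. Let $\mu$ be a Borel probability measure on $\X$, let $\rho$ be a continuous seminorm, and let $n\ge2$. Assume that either
\begin{enumerate}
\item[(a)] $\rho$ is an $L^1$-seminorm and $N\ge n^\kappa$, or
\item[(b)] $\rho$ is arbitrary and $N\ge\exp(\kappa n^3)$.
\end{enumerate}
Then
\[
\mathcal E_N(f)\le65\Big(e_n(\mu,\rho)+\frac1n\Big)\qquad\text{for all }f\in\BL(\rho).
\]
\end{theorem}

The activation enters the proof only through the following lemma. Put $w(t)=\big(\frac{\sin(t/2)}{t/2}\big)^2$. This is the characteristic function of the triangular distribution on $[-1,1]$, and $\int_\R w=2\pi$.

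\begin{lemma}\label{lem:wave}
There are $\eta_0\in(0,1/2)$ and $C_1\ge1$, depending only on $\beta$ and $p$, such that the following holds. For $0<\eta\le\eta_0$, $\phi\in\R$, $\gamma\in\X'$ and $c\in\X$, the function
\begin{equation}\label{eq:wave}
W(x)=\cos\big(\gamma(x-c)+\phi\big)\,w\big(\eta\gamma(x-c)\big)
\end{equation}
satisfies $\mathcal E_N(W)\le C_1/(\eta\sqrt N)$ for all $N\ge1$ and all $\mu$.
\end{lemma}

\begin{proof}
For $\chi_1\in C_c^\infty(\R)$, the function $G=\beta*\chi_1$ and all its derivatives are bounded. A bounded affine function is constant and $\beta$ is not a.e.\ constant, so $G''\not\equiv0$ for some $\chi_1$. After translating $\chi_1$ we have $G''(0)\ne0$. Take $\chi_2\in C_c^\infty(\R)$ with integral $1$ and put
\[
g(t)=\int G''(at)\chi_2(a)\,da=\iint\beta(at-b)\chi_1''(b)\chi_2(a)\,da\,db .
\]
Then $g$ is bounded and continuous, $g(0)\ne0$, and $g(t)=t^{-2}\int G(at)\chi_2''(a)\,da$ for $t\ne0$. Hence $g$ is a non-zero element of $L^1(\R)$. Replacing $g$ by a dilate, we may assume $\hat g(1)\ne0$. By (A2) there are $g_1\in L^1(\R)$ and $\eta_0\in(0,1/2)$ with $\hat g\hat g_1=1$ on $[1-\eta_0,1+\eta_0]$.

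The function $h(t)=e^{i(t+\phi)}w(\eta t)$ has $L^1$ norm $2\pi/\eta$, and $\hat h$ is supported in $[1-\eta,1+\eta]$. So $h=g*(g_1*h)$, at every point because both sides are continuous. Taking real parts, we find a signed measure $\Gamma$ on $\R^2$ with $\norm\Gamma\le C/\eta$ and
\[
\cos(t+\phi)w(\eta t)=\int\beta(at+b)\,\Gamma(da,db),\qquad t\in\R .
\]
Draw $(a_j,b_j)$, $j\le N$, independently from $|\Gamma|/\norm\Gamma$, and let $\epsilon_j=\pm1$ be the value of $d\Gamma/d|\Gamma|$ there. By (A1), for each $t$ the random sum $N^{-1}\norm\Gamma\sum_j\epsilon_j\beta(a_jt+b_j)$ is within $C_p\norm\Gamma\sup|\beta|/\sqrt N$ of its mean in $L^p(\Prob)$. Put $t=\gamma(x-c)$ and integrate the $p$-th power with respect to $\mu$. By Fubini's theorem some realization obeys the same bound in $L^p(\mu)$. Finally, $\beta(a\gamma(x-c)+b)$ is the neuron with operator $x\mapsto a\gamma(x)u$ and bias $v+(b-a\gamma(c))u$.
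\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $f\in\BL(\rho)$ and $c_1,\dots,c_n\in\X$, and put $\Delta(x)=1\wedge\min_i\rho(x-c_i)$. In Steps 1--4 we prove that in case (a)
\begin{equation}\label{eq:a}
\mathcal E_N(f)\le32\big(\norm\Delta_{L^p(\mu)}+1/n\big).
\end{equation}
The idea is that $O(\log n)$ random bits locate $x$ among the $c_i$ at any given scale, and that the average of a function of so few bits is a short trigonometric sum. Step 5 deduces case (b).

\emph{Step 1: random bits.} Write $\rho(x)=\norm{Sx}_{L^1}$. Partition the underlying measure space into finitely many cells on which all the functions $S(c_i-c_{i'})$ have constant sign. Let $\gamma_r(x)$ be the integral of $Sx$ over the $r$-th cell, and $\rho_0(x)=\sum_r|\gamma_r(x)|$. Then
\begin{equation}\label{eq:rho0}
\rho_0\le\rho,\qquad\rho_0(c_i-c_{i'})=\rho(c_i-c_{i'})\quad\text{for all }i,i' .
\end{equation}
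In particular $\gamma_r\in\X'$. Set
\[
J=\lceil\log_2n\rceil,\qquad k=\big\lceil800\log(8n^{2p+3})\big\rceil,\qquad\eta=\min\Big(\eta_0,\frac1{8k^2n^{4p+5}}\Big),
\]
and note that $J+1\le n\le2^J<2n$.

For $1\le l\le k$ and $0\le j\le J$ take independent random variables $\zeta_{l,r}$ (standard Cauchy), $\theta_l$ (uniform on $[0,2\pi]$) and $\tau_{j,l}$ (uniform on $[-1,1]$). Define
\[
\xi_l=\sum_r\zeta_{l,r}\gamma_r\in\X',\qquad\varphi_{j,l}(x)=\cos\big(2^j\xi_l(x)+\theta_l\big),\qquad
b_{j,l}(x)=\begin{cases}1,&\tau_{j,l}<\varphi_{j,l}(x),\\-1,&\text{otherwise.}\end{cases}
\]
Averaging over $\tau_{j,l}$ turns $b_{j,l}$ into $\varphi_{j,l}$. Since $\E\cos\xi_l(x)=e^{-\rho_0(x)}$, we have
\[
2\,\E\big[\varphi_{j,l}(x)\varphi_{j,l}(y)\big]=e^{-2^j\rho_0(x-y)} .
\]
By the Cauchy--Schwarz inequality it follows that
\begin{equation}\label{eq:flip}
\Prob\big(b_{j,l}(x)\ne b_{j,l}(y)\big)=\tfrac12\E\abs{\varphi_{j,l}(x)-\varphi_{j,l}(y)}\le\tfrac12\big(2^j\rho_0(x-y)\big)^{1/2}.
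\end{equation}
Moreover, the score
\[
s_{j,i}(x)=\frac2k\sum_{l=1}^kb_{j,l}(x)\varphi_{j,l}(c_i)
\]
has mean $\exp(-2^j\rho_0(x-c_i))$. Call $x$ \emph{good} if all its scores are within $1/10$ of their means. By (A1), for each fixed $x$,
\begin{equation}\label{eq:good}
\Prob(x\text{ is not good})\le2n^2e^{-k/800}.
\end{equation}
Say that $x$ \emph{accepts $i$ at level $j$} if $s_{j,i}(x)>1/4$. We have $e^{-2}+\frac1{10}<\frac14<e^{-1}-\frac1{10}$. So a good $x$ accepts $i$ at level $j$ if $\rho_0(x-c_i)\le2^{-j}$, and does not if $\rho_0(x-c_i)\ge2\cdot2^{-j}$.

\emph{Step 2: a random estimate of $f(x)$.} Let $I_j(x)$ be the least index accepted by $x$ at level $j$, and $v_j(x)=f(c_{I_j(x)})$. If no index is accepted, put $I_j(x)=0$ and $v_j(x)=0$. Put also $v_{-1}=0$. With the truncation $[y]_r=y/\max(1,|y|/r)$, define
\[
Z_{j,i}(x)=\one_{\{I_j(x)=i\}}\big[v_j(x)-v_{j-1}(x)\big]_{9\cdot2^{-j}},\qquad Z_i=\sum_{j=0}^JZ_{j,i},\qquad Z=\sum_{i=1}^nZ_i .
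\]
Then $|Z_i|\le18$ and $|Z|\le18$. We claim that
\begin{equation}\label{eq:Z}
|Z(x)-f(x)|\le25\Delta(x)+12/n\qquad\text{if $x$ is good}.
\end{equation}
Let $c$ be a $\rho$-nearest point to $x$ among the $c_i$, and $t=\rho(x-c)$. If $t>1$ the claim is clear. Otherwise let $m$ be the largest $j\le J$ with $2^{-j}\ge t$. For $j\le m$ some index is accepted, and by \eqref{eq:rho0} each accepted $i$ satisfies $\rho(c_i-c)=\rho_0(c_i-c)\le3\cdot2^{-j}$. Hence $|v_j(x)-f(c)|\le3\cdot2^{-j}$. The truncation is therefore inactive at the levels $j\le m$, and these levels add up to $v_m(x)$. The remaining levels contribute at most $9\cdot2^{-m}$. Thus $|Z(x)-f(x)|\le t+12\cdot2^{-m}$, and \eqref{eq:Z} follows from $2^{-m}\le\max(2t,1/n)$.

\emph{Step 3: a random dilation.} This step will turn cosines into the damped waves \eqref{eq:wave}, so that no assumption on the tails of $\mu$ is needed. Let $\lambda$ be independent of all previous variables, with the triangular distribution on $[1-\eta,1+\eta]$. Put
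\[
x_i=c_i+\lambda(x-c_i),\qquad\widetilde Z(x)=\sum_{i=1}^nZ_i(x_i).
\]
If $\rho_0(x-c_i)>4$, then $\rho_0(x_i-c_i)>2$, so $Z_i(x)=Z_i(x_i)=0$ when $x$ and $x_i$ are good. If $\rho_0(x-c_i)\le4$, then $\rho_0(x-x_i)\le4\eta$. By \eqref{eq:flip}, the points $x$ and $x_i$ then have the same bits, and hence $Z_i(x)=Z_i(x_i)$, outside an event of probability at most $nk\sqrt{2n\eta}$. Here and below, \eqref{eq:flip} and \eqref{eq:good} are applied conditionally on $\lambda$. It follows that $x$ is good and $\widetilde Z(x)=Z(x)$ outside an event of probability at most
\[
2n^2(n+1)e^{-k/800}+n^2k\sqrt{2n\eta}\le n^{-2p}.
\]
Since $|\widetilde Z(x)-f(x)|\le19n$ in all cases, \eqref{eq:Z} gives
\[
\big\|\widetilde Z(x)-f(x)\big\|_{L^p(\Prob)}\le25\Delta(x)+31/n,\qquad x\in\X .
\]
Let $F(x)$ be the average of $\widetilde Z(x)$ over $\lambda$ and the $\tau_{j,l}$. By Jensen's inequality and Fubini's theorem we can fix the $\xi_l$ and $\theta_l$ so that
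\begin{equation}\label{eq:F}
\norm{F-f}_{L^p(\mu)}\le25\norm\Delta_{L^p(\mu)}+31/n .
\end{equation}

\emph{Step 4: counting neurons.} Now $Z_{j,i}(x)$ is a fixed function, bounded by $9$, of the at most $2k$ bits of $x$ at the levels $j$ and $j-1$. Write it as a multilinear polynomial in these bits. Each coefficient is a signed average of values of the function, so it is bounded by $9$. Averaging over the independent $\tau_{j,l}$ replaces each bit by the corresponding $\varphi_{j,l}(x)$. A product of $s$ cosines of affine functions is an average of $2^s$ such cosines. We thus obtain at most $\sum_s\binom{2k}s2^s=9^k$ terms $a\cos(\gamma(x)+\phi)$, with $|a|\le9$ and $\gamma\in\X'$.

Substituting $x_i$ for $x$ and averaging over $\lambda$ turns each cosine into a function \eqref{eq:wave} with $c=c_i$. Hence $F$ is a combination of at most $Q=n^29^k$ such functions, with coefficients bounded by $9$. Apply Lemma~\ref{lem:wave} to each of them with $N_1=\lceil(9C_1nQ/\eta)^2\rceil$ neurons. The triangle inequality gives $\mathcal E_{QN_1}(F)\le1/n$. By the choice of $k$ and $\eta$, we have $QN_1\le n^\kappa$ with $\kappa=\kappa(\beta,p)$. Together with \eqref{eq:F} this proves \eqref{eq:a}.

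\emph{Step 5: arbitrary seminorms.} By the Hahn--Banach theorem there are $\gamma_{i,i'}\in\X'$ with $|\gamma_{i,i'}|\le\rho$ and $\gamma_{i,i'}(c_i-c_{i'})=\rho(c_i-c_{i'})$. The seminorm $\rho_0=\max|\gamma_{i,i'}|$ again satisfies \eqref{eq:rho0}. Put
\[
\omega_i(x)=\Big(\frac1n+\min_{i'}\rho_0(x-c_{i'})-\rho_0(x-c_i)\Big)_+,\qquad g=\frac{\sum_i\omega_if(c_i)}{\sum_i\omega_i}.
\]
The denominator is at least $1/n$, each $\omega_i$ is $2$-Lipschitz for $\rho_0$, and $|g|\le1$. The identity
\[
g(x)-g(y)=\frac{\sum_i(\omega_i(x)-\omega_i(y))(f(c_i)-g(y))}{\sum_i\omega_i(x)}
\]
shows that $g$ is $4n^2$-Lipschitz for $\rho_0$. So $g\in\BL(\rho_1)$ for the $L^1$-seminorm $\rho_1=4n^2\sum|\gamma_{i,i'}|$. With $c$ and $t$ as in Step 2, $\omega_i(x)>0$ implies $\rho(c_i-c)=\rho_0(c_i-c)\le2t+1/n$. Therefore $|g-f|\le3\Delta+1/n$.

We have $\rho_1\le4n^4\rho$, and the kernel of $\rho_1$ has codimension at most $n^2$. By the usual volume bound, $\{\Delta<1\}$ is covered by $n'=n(1+8n^5)^{n^2}$ balls of $\rho_1$-radius $1/n$. Hence $e_{n'}(\mu,\rho_1)\le\norm\Delta_{L^p(\mu)}+1/n$. For $N\ge(n')^\kappa$, the bound \eqref{eq:a} for $g$ and $\rho_1$ yields
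\[
\mathcal E_N(f)\le3\norm\Delta_{L^p(\mu)}+\frac1n+32\Big(\norm\Delta_{L^p(\mu)}+\frac2n\Big)\le65\Big(\norm\Delta_{L^p(\mu)}+\frac1n\Big).
\]
Since $\log n'=O(n^3)$, this covers case (b) after enlarging $\kappa$. In both cases we conclude by taking the infimum over $c_1,\dots,c_n$.
\end{proof}

In particular we recover \cite[Theorem 2.2]{Gal}.

\begin{corollary}\label{cor:density}
If $\sigma$ is non-degenerate and $\mu$ is Radon, then $\mathcal E_N(f)\to0$ for every $f\in L^p(\mu)$.
\end{corollary}

\begin{proof}
Compact sets are totally bounded, so $e_n(\mu,\rho)\to0$ for each $\rho$. Thus the closed subspace $\{f:\mathcal E_N(f)\to0\}$ of $L^p(\mu)$ contains every $\BL(\rho)$. If $K\subset U$ with $K$ compact and $U$ open, there is $\rho$ with $K+\{\rho<1\}\subset U$. The function $(1-\inf_{y\in K}\rho(\cdot-y))_+\in\BL(\rho)$ then lies between $\one_K$ and $\one_U$. By regularity of $\mu$, the subspace contains the indicators of all Borel sets.
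\end{proof}

\begin{remark}
All operators in the networks above have rank at most one. Suppose that $\X$ is a Banach space with a Schauder basis and that $\sigma$ is also bounded and continuous. The truncation of \cite[Proposition 3.1]{Gal} keeps the number of neurons and costs an arbitrarily small error. So Theorem~\ref{thm:main} holds as well for the finitely parametrized architectures considered there.
\end{remark}

\section{Optimality of the rates}\label{sec:lower}

In this section $\X$ is an infinite dimensional Banach space. We say that it \emph{contains $\ell^q_d$ uniformly} if for each $d$ there is a linear map $T_d:\R^d\to\X$ with $\norm z_q\le\norm{T_dz}\le2\norm z_q$. By (A5), this holds for some $q\in(2,\infty)$ whenever the infimum of the cotypes of $\X$ exceeds $2$. Examples are $c_0$, $C[0,1]$ and the infinite dimensional spaces $L^r$ with $2<r\le\infty$.

To show that Theorem~\ref{thm:main} is sharp it suffices to consider one activation. We take
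\[
\sigma_H(x)=\one_{\{\gamma_0(x)>0\}}\,u_0,\qquad\gamma_0\in\X'\setminus\{0\},\ u_0\in\X\setminus\{0\},
\]
which is Borel, bounded and separating in the sense of \cite{Gal}. Its neurons are the multiples of indicators of open half-spaces $\{\gamma>b\}$, where $\gamma=0$ is allowed.

\begin{theorem}\label{thm:lower}
Let $\alpha>0$ and $\sigma=\sigma_H$.
\begin{enumerate}
\item[(a)] There are a Radon probability measure $\mu$ on $\X$ with $\bar e_n(\mu)=O((\log n)^{-\alpha})$, a function $f\in\BL$ and $c>0$ such that $\mathcal E_N(f)\ge c(\log N)^{-\alpha}$ for all large $N$.
\item[(b)] Suppose that $\X$ contains $\ell^q_d$ uniformly for some $2<q<\infty$, and let $f(x)=\min(1,\norm x)$. There are a Radon probability measure $\mu$ on $\X$ with $\bar e_n(\mu)=O((\log n)^{-\alpha})$ and $c>0$ such that $\mathcal E_N(f)\ge c(\log\log N)^{-\alpha}$ for all large $N$.
\end{enumerate}
\end{theorem}

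Consequently, in Theorem~\ref{thm:main} one cannot replace $n^\kappa$ by $n^{o(1)}$, nor $\exp(\kappa n^3)$ by $\exp(n^{o(1)})$, whatever constant replaces $65$. Taking the largest admissible $n$ in Theorem~\ref{thm:main}, we also obtain the rates announced in the Introduction.

\begin{corollary}\label{cor:rates}
Let $\X$ be an infinite dimensional $L^q$ space, let $\sigma$ be non-degenerate, and assume $e_n(\mu)=O((\log n)^{-\alpha})$. Then
\[
\sup_{f\in\BL}\mathcal E_N(f)=\begin{cases}O\big((\log N)^{-\alpha}\big),&1\le q\le2,\\ O\big((\log\log N)^{-\alpha}\big),&2<q\le\infty.\end{cases}
\]
For $\sigma=\sigma_H$, each of these orders is attained by a single pair $(\mu,f)$.
\end{corollary}

Part (a) of Theorem~\ref{thm:lower} is a standard counting argument. For part (b) we construct two measures on $\ell^q_d$ that are easy to quantize and are told apart by the norm, but give almost the same mass to every half-space. A network could still exploit a tiny discrepancy through huge coefficients. The next lemma rules this out, by reading the network along a random line. On $\R^d$ we write $|\cdot|$ for the Euclidean norm, and $H(\theta,b)=\{x:\theta\cdot x>b\}$.

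\begin{lemma}\label{lem:line}
Let $R\ge\max(d,R_0)$, where $R_0$ is a large absolute constant. Let $\nu$ be an absolutely continuous signed measure on $\R^d$, supported in $\{|x|\le R\}$, with $\nu(\R^d)=0$. Assume that
\begin{equation}\label{eq:lip}
\abs{\nu(H(\theta,b))-\nu(H(\theta',b'))}\le\delta\,|(\theta,b)-(\theta',b')|\qquad\text{whenever }|\theta|=|\theta'|=1 .
\end{equation}
Let $\pi^0$ be the law of $U+tV$, where $U,V$ are standard Gaussian vectors, $t$ is uniform on $[-R^4,R^4]$, and the three are independent. Then every linear combination $F$ of at most $R$ indicators of open half-spaces satisfies
\[
\abs{\int F\,d\nu}\le24\,\delta R^9\int|F|\,d\pi^0 .
\]
\end{lemma}

\begin{proof}
Write $F=\alpha_0+\sum_j\alpha_j\one_{H(\theta_j,b_j)}$ with $|\theta_j|=1$. Put
\[
v_j=\theta_j\cdot V,\qquad P_j=(\theta_j,b_j)/v_j,\qquad t_j=(b_j-\theta_j\cdot U)/v_j ,
\]
so that the line $t\mapsto U+tV$ meets the $j$-th hyperplane at time $t_j$. We claim that some realization of $(U,V)$ satisfies, for all $i,j$,
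\begin{gather}
|U|,|V|\le R,\qquad|v_j|\ge R^{-2},\qquad|t_i-t_j|\ge R^{-3}|P_i-P_j|,\label{eq:line1}\\
\int_{-R^4}^{R^4}|F(U+tV)|\,dt\le8R^4\int|F|\,d\pi^0 .\label{eq:line2}
\end{gather}
The first two conditions in \eqref{eq:line1} fail with probability $O(1/R)$. Given $V$, the variable $t_i-t_j$ is Gaussian, possibly degenerate, with second moment $|P_i-P_j|^2$. A Gaussian variable with second moment $1$ has standard deviation at least $1/2$ or mean of modulus at least $\sqrt3/2$. In both cases its density on $[-1/4,1/4]$ is bounded by an absolute constant. So the third condition fails for some pair with probability $O(R^2\cdot R^{-3})$. By Markov's inequality, \eqref{eq:line2} fails with probability at most $1/4$. This proves the claim.

Fix such a line. Replacing $(\theta_j,b_j)$ by its negative leaves $P_j$ and $t_j$ unchanged. Off the hyperplanes, it only changes $\alpha_0$ and the sign of $\alpha_j$. We may therefore assume $v_j>0$. Then, with $\Lambda_j=\nu(H(\theta_j,b_j))$,
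\[
F(U+tV)=\alpha_0+\sum_j\alpha_j\one_{\{t>t_j\}}\quad\text{for a.e.\ }t,\qquad\int F\,d\nu=\sum_j\alpha_j\Lambda_j .
\]
If $|b_j|\ge R$, then $\Lambda_j=0$. If $|b_j|<R$, then $|t_j|\le2R^3$, and $|\Lambda_j|\le2R\delta$ by \eqref{eq:lip}. In the latter case we also use, for any $i$, the identity
\[
(\theta_i,b_i)-(\theta_j,b_j)=v_i\Big[P_i-P_j+\Big(\frac1{v_j}-\frac1{v_i}\Big)(\theta_j,b_j)\Big].
\]
Since $1/v_j$ is the length of the first component of $P_j$, we have $|1/v_j-1/v_i|\le|P_i-P_j|$. So the right-hand side has length at most $3R^2|P_i-P_j|$. By \eqref{eq:lip} and \eqref{eq:line1} we conclude that
\[
|\Lambda_i-\Lambda_j|\le3\delta R^5|t_i-t_j|\qquad\text{for all }i,j .
\]
Piecewise linear interpolation now gives a $3\delta R^5$-Lipschitz function $L$ on $\R$ that vanishes outside $[-R^4,R^4]$ and has $L(t_j)=\Lambda_j$ for all $j$. Hence
\[
\sum_j\alpha_j\Lambda_j=-\int_{-R^4}^{R^4}F(U+tV)L'(t)\,dt ,
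\]
and \eqref{eq:line2} completes the proof.
\end{proof}

\begin{proposition}\label{prop:block}
Let $2<q<\infty$, $a\ge2$ and $\vartheta=\frac12(\frac12-\frac1q)$. There are $c,C>0$ such that, for every large $d$, some probability measure $\pi_d$ on $(\R^d,\norm\cdot_q)$ has the following properties.
\begin{enumerate}
\item[(i)] $\int\norm x_q^p\,\pi_d(dx)\le C$, and $\bar e_n(\pi_d)\le C(\log d/\log n)^a$ for all $n\ge2$.
\item[(ii)] Let $f:\R^d\to[0,1]$ be $2$-Lipschitz for $\norm\cdot_q$, with $f(0)=0$ and $f=1$ on $\Z^d\setminus\{0\}$. Then $\norm{F-f}_{L^1(\pi_d)}\ge c$ for every linear combination $F$ of at most $\exp(d^{\vartheta/a})$ indicators of open half-spaces.
\end{enumerate}
\end{proposition}

\begin{proof}
Constants depend only on $p,q,a$, and $d$ is assumed large in terms of these. Put
\[
s=d^{\vartheta-1/2},\qquad R=\exp(d^{\vartheta/a}),\qquad m=52+24p,\qquad M=\lceil R^m\rceil .
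\]
The assumption $q>2$ means $\vartheta>0$. Gaussian noise of size $s$ in each coordinate is then small in $\ell^q$ and large in $\ell^2$, because $sd^{1/q}=d^{-\vartheta}$ and $sd^{1/2}=d^\vartheta$.

\emph{Step 1: two random vectors that half-spaces do not distinguish.} On the unit disc consider
\[
\Psi(z)=\exp\big(-(1-z)^{-1/2}\big)=\sum_{k\ge0}\psi_kz^k .
\]
We have $\operatorname{Re}(1-z)^{-1/2}\ge|1-z|^{-1/2}/\sqrt2$, and each derivative of $\Psi$ is $\Psi$ times a polynomial in $(1-z)^{-1/2}$. So all derivatives are bounded, and the real numbers $\psi_k$ decay faster than any power of $k$. Also $\psi_0=1/e$ and $\sum_k\psi_k=\Psi(1-)=0$. Let $B=\sum_k(\psi_k)_+=\sum_k(\psi_k)_-\ge1/e$.

Let $W^\pm$ be random integers with $\Prob(W^\pm=k)=(\psi_k)_\pm/B$. All their moments are finite and independent of $d$. Let $Z^\pm$ be the position after $W^\pm$ steps of an independent simple random walk on $\Z^d$ started at $0$. Put $Y^\pm=Z^\pm+sG^\pm$, with independent standard Gaussian vectors $G^\pm$. After $k\ge1$ steps the walk is at $0$ with probability at most $1/(2d)$, so
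\begin{equation}\label{eq:zero}
\Prob(Z^+=0)-\Prob(Z^-=0)\ge\frac1{eB}-\frac1{2d}\ge\frac1{3B}.
\end{equation}
The characteristic functions of $Y^+$ and $Y^-$ differ by
\[
D(\xi)=\frac1B\,\Psi\Big(\frac1d\sum_{i=1}^d\cos\xi_i\Big)e^{-s^2|\xi|^2/2},\qquad\text{so}\qquad
|D(\xi)|\le\frac1B\exp\Big(-\frac{\sqrt{2d}}{|\xi|}-\frac{s^2|\xi|^2}2\Big),
\]
where we used $1-\cos t\le t^2/2$. Let $K=(ds^2)^{1/3}=d^{2\vartheta/3}$ and write $|\xi|=\sqrt K\,y/s$. The exponent becomes $-K(\sqrt2/y+y^2/2)$, and the bracket is at least $1$. L\'evy's inversion formula gives, for $|\theta|=1$ and $H=H(\theta,b)$,
\begin{equation}\label{eq:ideal}
\abs{\Prob(Y^+\in H)-\Prob(Y^-\in H)}\le\frac1\pi\int_\R\frac{|D(t\theta)|}{|t|}\,dt\le Ce^{-K}\int_0^\infty e^{-\sqrt2/y-y^2/2}\,\frac{dy}y\le R^{-m}.
\end{equation}
The last step uses $\vartheta/a<2\vartheta/3$.

\emph{Step 2: sampling.} The Gaussian noise is too costly to quantize, so we pass to a sample. For each sign take $M$ independent copies $(W_i^\pm,Z_i^\pm,G_i^\pm,Y_i^\pm)$. We can fix a realization with
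\begin{gather}
\sup_H\Big|\frac1M\sum_i\big(\one_H(Y_i^+)-\one_H(Y_i^-)\big)\Big|\le C\sqrt d\,R^{-m/2},\label{eq:s1}\\
\frac1M\sum_i(W_i^\pm)^{(a+1)p}\le C,\qquad\frac1M\sum_i\norm{sG_i^\pm}_q^p\le Cd^{-\vartheta p},\label{eq:s2}\\
\max_i|Y_i^\pm|\le R-1,\qquad\frac1M\sum_i\big(\one_{\{Z_i^+=0\}}-\one_{\{Z_i^-=0\}}\big)\ge\frac1{4B}.\label{eq:s3}
\end{gather}
Indeed, the five bounds in \eqref{eq:s1} and \eqref{eq:s2} hold in expectation, by \eqref{eq:ideal}, (A3) and $\E\norm{G^\pm}_q^p\le Cd^{p/q}$. After enlarging $C$, each fails with probability at most $1/10$. The first part of \eqref{eq:s3} fails with probability at most $CMd^{(m+1)/2}(R-1)^{-m-1}=o(1)$, by Markov's inequality for $|Y^\pm|^{m+1}$. The second part fails with probability $o(1)$, by \eqref{eq:zero} and Chebyshev's inequality.

\emph{Step 3: smoothing.} Let $\pi^\pm$ be the average over $i$ of the uniform distributions on the Euclidean balls with centre $Y_i^\pm$ and radius $1/R$. Put $\nu=\pi^+-\pi^-$. Let $\Phi$ be the distribution function of one coordinate of a uniform point in the unit ball. Then $\Phi'(y)=c_d(1-y^2)_+^{(d-1)/2}$ with $c_d\le\sqrt d$, so $|\Phi''|\le d^{3/2}$. For all $(\theta,b)\in\R^{d+1}$ define
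\[
\Lambda(\theta,b)=\frac1M\sum_i\Big[\Phi\big(R(\theta\cdot Y_i^+-b)\big)-\Phi\big(R(\theta\cdot Y_i^--b)\big)\Big].
\]
If $|\theta|=1$, then $\Lambda(\theta,b)=\nu(H(\theta,b))$. As $\Phi$ is an average of indicators of half-lines, \eqref{eq:s1} gives $|\Lambda|\le C\sqrt d\,R^{-m/2}$ everywhere. By \eqref{eq:s3}, the second derivative of $\Lambda$ in any unit direction is at most $2d^{3/2}R^4$ in modulus. Applying (A4) on each line, we get
\[
|\nabla\Lambda|\le CdR^{2-m/4}\le R^{-10-6p}=:\delta .
\]
So $\nu$ satisfies the hypotheses of Lemma~\ref{lem:line}. With $\pi^0$ from that lemma and $\omega=R^{-6p}$, define
\[
\pi_d=(1-\omega)\,\frac{\pi^++\pi^-}2+\omega\pi^0 .
\]

\emph{Step 4: proof of (ii).} We have $f(Z_i^\pm)=\one_{\{Z_i^\pm\ne0\}}$ and $\norm\cdot_q\le|\cdot|$. By \eqref{eq:s2} and \eqref{eq:s3},
\[
\int f\,d\nu\le-\frac1{4B}+C\big(d^{-\vartheta}+R^{-1}\big)\le-\frac1{5B}.
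\]
We may assume $\norm{F-f}_{L^1(\pi_d)}\le1$. Then $\int|F|\,d\pi^0\le2/\omega$, and Lemma~\ref{lem:line} gives $|\int F\,d\nu|\le48/R$. Since $|\nu|\le4\pi_d$,
\[
\norm{F-f}_{L^1(\pi_d)}\ge\frac14\abs{\int(F-f)\,d\nu}\ge\frac1{24B}.
\]

\emph{Step 5: proof of (i).} Under both $\pi^0$ and $\pi_d$, the $L^{2p}$ norm of $|x|$ is at most $C\sqrt d\,R^4\le R^5$. Each set of centres below contains the origin. So the part $\omega\pi^0$ contributes at most $\omega^{1/p}R^5=1/R$ to the quantization error.

Suppose first that $n\le2M$. Let $k=\lfloor\log n/\log(2d+1)\rfloor$, and use as centres the at most $(2d+1)^k\le n$ lattice points with $\norm z_1\le k$. On the ball around $Y_i^\pm$, the distance to these centres is at most
\[
W_i^\pm\one_{\{W_i^\pm>k\}}+\norm{sG_i^\pm}_q+1/R .
\]
By \eqref{eq:s2} the error is at most $C((k+1)^{-a}+d^{-\vartheta})$. This is at most $C(\log d/\log n)^a$, because $\log n\le Cd^{\vartheta/a}$. The case $k=0$ gives the moment bound.

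Next suppose that $n>2M$ and $(\log n)^a\le R$. The origin and the points $Y_i^\pm$ give an error of at most $2/R\le2(\log n)^{-a}$.

Finally suppose that $(\log n)^a>R$, so that $d\le\sqrt{\log n}$. Put $r=R^5n^{1/(2d)}$. The ball $\{|x|\le r\}$ has a $3rn^{-1/d}$-net of at most $n$ points that contains the origin. The $L^p(\pi_d)$ norm of $|x|\one_{\{|x|>r\}}$ is at most $R^{10}/r$. Hence
\[
\bar e_n(\pi_d)\le4R^5n^{-1/(2d)}\le4(\log n)^{5a}e^{-\sqrt{\log n}/2}\le C(\log n)^{-a}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In both parts we take $\mu=\sum_{j\ge j_0}\lambda_j\mu_j$, with $j_0$ large and $\lambda_j$ proportional to $2^{-j\alpha p}$. Each $\mu_j$ is a probability measure carried by a finite dimensional subspace, so $\mu$ is Radon.

(a) Let $d=2^j$ and $M=2^d$. By comparing volumes, the unit ball of a $d$-dimensional subspace contains $M$ points at mutual distance at least $1/2$. By Riesz's lemma there are vectors $y_j$ of norm $6$ at mutual distance at least $3$. Let $S_j$ consist of those $M$ points translated by $y_j$, and let $\mu_j$ be uniform on $S_j$. The set $\{0\}\cup\bigcup_{i\le j}S_i$ has at most $2M$ points and gives a quantization error $O(2^{-j\alpha})$. Hence $\bar e_n(\mu)=O((\log n)^{-\alpha})$.

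Let $N_j=\sqrt M$. By (A3), half-spaces have at most $(M+1)^{d+1}$ traces on $S_j$. Given $N_j$ traces, the linear combinations $F$ of their indicators produce at most $(M+1)^{N_j}$ sets $\{F>0\}$. In total we get at most $(M+1)^{N_j(d+2)}<e^{M/8}$ subsets of $S_j$. By (A1), a uniformly random subset differs from a given one in at most $M/4$ points with probability at most $e^{-M/8}$. So some $A_j\subset S_j$ differs from all of them in more than $M/4$ points.

Put $f=1/4$ on $A_j$ and $f=-1/4$ on $S_j\setminus A_j$. This function is $1$-Lipschitz on $\bigcup_jS_j$, so it extends to an element of $\BL$. By construction $\mathcal E_{N_j}(f)\ge\frac14(\lambda_j/4)^{1/p}$. Given $N$, we take the least $j$ with $N_j\ge N$. Then $2^j\le C\log N$, and (a) follows.

(b) Apply Proposition~\ref{prop:block} with $a=\alpha+2$ and $d_j=2^{2^j}$, and let $\mu_j$ be the image of $\pi_{d_j}$ under $T_{d_j}$. For large $n$, use as centres the origin and $\lfloor\sqrt n\rfloor$ points for each $j$ with $2^j\le\log n$. These are at most $n$ points. By (i),
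\[
\bar e_n(\mu)^p\le C\sum_{2^j\le\log n}2^{-j\alpha p}\Big(\frac{2^j}{\log n}\Big)^{ap}+C\sum_{2^j>\log n}2^{-j\alpha p}\le C(\log n)^{-\alpha p}.
\]
Given a large $N$, let $j$ be the least index with $\exp(d_j^{\vartheta/a})\ge N$. Then $2^j\le C\log\log N$. For $F\in\mathfrak N_N(\sigma_H)$, the functions $f\circ T_{d_j}$ and $F\circ T_{d_j}$ satisfy the assumptions of (ii). Therefore
\[
\norm{F-f}_{L^p(\mu)}\ge\lambda_j^{1/p}\norm{F-f}_{L^1(\mu_j)}\ge c\,2^{-j\alpha}\ge c'(\log\log N)^{-\alpha}.\qedhere
\]
\end{proof}

\begin{remark}
The slow rate is not caused by the jump of $\sigma_H$. For any bounded Borel function $\beta$, part (b) also holds for the networks $F=\sum_{j\le N}\alpha_j\beta(\gamma_j(\cdot)+b_j)$ with $|\alpha_j|\le N$. Indeed, by Step 3 the marginals of $\nu$ along unit vectors have densities bounded by $\delta$ and supported in $[-R,R]$. So $|\int F\,d\nu|\le2R^3\delta\sup|\beta|=o(1)$ for $N\le R$, and this replaces Lemma~\ref{lem:line} in Step 4.
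\end{remark}

\begin{remark}
Sharpness refers to the class of all admissible activations and measures. Particular ones may allow faster rates. We have not tried to optimize $\kappa$ or the exponent $3$. We also leave open the exact rate in Banach spaces that have cotype $2+\varepsilon$ for every $\varepsilon>0$ but are not isomorphic to a subspace of $L^1$.
\end{remark}

\section{Rates for more general domain and codomain}\label{sec:general}

A quasi-Polish space $\X$, in the sense of \cite{Gal24}, comes with a continuous injection $H$ into the cube $\mathcal Q=\{y\in\ell^2:0\le y_i\le1/i\}$. Networks on $\X$ are obtained by composing networks on $\ell^2$ with $H$. For them we get one rate for all measures, without the $\sigma$-compactness assumed in \cite[Section 4]{Gal}.

\begin{proposition}
Let $\sigma:\ell^2\to\ell^2$ be non-degenerate and let $\mu$ be a Borel probability measure on $\X$. Let $f:\X\to[-1,1]$ satisfy $|f(x)-f(y)|\le\norm{H(x)-H(y)}_2$. For every $N\ge2$ there is $F\in\mathfrak N_N(\sigma)$ with
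\[
\norm{f-F\circ H}_{L^p(\mu)}\le C(\sigma,p)\,(\log N)^{-1/2}.
\]
\end{proposition}

\begin{proof}
By Lipschitz extension, $f=g\circ H$ with $g\in\BL$ on $\ell^2$. Round the first $k$ coordinates of a point of $\mathcal Q$ down to multiples of $1/k$, and replace the others by $0$. This produces at most $\prod_{i\le k}(2k/i)\le(2e)^k$ points, with error at most $\sqrt{2/k}$. Hence $e_n(\mu\circ H^{-1})\le C(\log n)^{-1/2}$, and we apply Theorem~\ref{thm:main}(a) to $g$.
\end{proof}

In \cite[Section 5]{Gal}, vector-valued maps are approximated one coordinate at a time. Our construction gives a number of neurons that does not depend on the codomain.

\begin{proposition}\label{prop:vector}
Let $E$ be a Banach space. Theorem~\ref{thm:main} holds, with the same constants, for maps $f:\X\to E$ with $\norm{f(x)}_E\le1$ and $\norm{f(x)-f(y)}_E\le\rho(x-y)$. Here the networks are $F=\sum_{j\le N}\mathcal N_{\ell_j,A_j,b_j}\,y_j$ with $y_j\in E$, and the error is $(\int\norm{f-F}_E^p\,d\mu)^{1/p}$.
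\end{proposition}

\begin{proof}
Repeat the proof of Theorem~\ref{thm:main}, reading $|\cdot|$ as the norm of $E$ where appropriate. The truncation $[\,\cdot\,]_r$ is then radial. The maps $Z_{j,i}$, $F$ and $g$ take values in the finite dimensional span of the $f(c_i)$. All estimates involving their values use only the triangle inequality and Jensen's inequality. In Step 4 the coefficients $a$ are vectors of norm at most $9$, and Lemma~\ref{lem:wave} is still applied to the scalar functions \eqref{eq:wave}.
\end{proof}

\section{An example: denoising in a Hilbert space}\label{sec:example}

In the application to diffusion models proposed in \cite[Section 6]{Gal}, the error is measured in $L^2(\mu*\mu_0)$. Here $\mu$ is the law of the data on a separable Hilbert space and $\mu_0$ is a centred Gaussian measure. Suppose that $\bar e_n(\mu)=O((\log n)^{-\alpha})$, and that the covariance eigenvalues of $\mu_0$ are of order $j^{-b}$ with $b>1$. Then $\bar e_n(\mu_0)=O((\log n)^{-(b-1)/2})$ by \cite{LP}. Adding two sets of centres gives $\bar e_{n^2}(\mu*\mu_0)\le\bar e_n(\mu)+\bar e_n(\mu_0)$.

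By Proposition~\ref{prop:vector}, a bounded Lipschitz denoising map is therefore approximated by $N$ neurons with error
\[
O\big((\log N)^{-\min(\alpha,\,(b-1)/2)}\big).
\]
No further assumption on the covariance of the data is needed.

\section{Appendix}

We state here the standard results used above.

\begin{enumerate}
\item[(A1)] \emph{Hoeffding's inequality} \cite[Chapter 2]{Vershynin}. The average of $k$ independent variables with values in an interval of length $L$ deviates upwards from its mean by at least $t$ with probability at most $\exp(-2kt^2/L^2)$. The same holds downwards. In particular the deviation has $L^p$ norm at most $C_pL/\sqrt k$.

\item[(A2)] \emph{Wiener's local lemma} \cite[Chapter VIII]{Katznelson}. If $g\in L^1(\R)$ and $\hat g(\xi_0)\ne0$, there is $g_1\in L^1(\R)$ with $\hat g\hat g_1=1$ near $\xi_0$. Here $\hat g(\xi)=\int g(t)e^{-it\xi}\,dt$.

\item[(A3)] \emph{VC classes} \cite[Section 8.3]{Vershynin}. A class of sets of VC dimension $v$ has at most $(M+1)^v$ traces on $M$ points. For $M$ independent samples, the expected supremum over the class of the absolute difference between empirical and true probabilities is at most $C\sqrt{v/M}$. Half-spaces of $\R^d$ have VC dimension $d+1$. The sets $\{F>0\}$, for $F$ in a $v$-dimensional space of functions, have VC dimension at most $v$.

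\item[(A4)] \emph{Landau's inequality.} For bounded $h\in C^2(\R)$, we have $\sup|h'|^2\le4\sup|h|\sup|h''|$.

\item[(A5)] \emph{Banach space embeddings.} Hilbert spaces and the spaces $L^q$, $1\le q\le2$, are linearly isometric to subspaces of $L^1$ spaces \cite{BDK}. If $\X$ is infinite dimensional and $q\in[2,\infty]$ is the infimum of its cotypes, then $\X$ contains $\ell^q_d$ with distortion $1+\varepsilon$ for all $d$ and $\varepsilon>0$ \cite{MP}. When $q=\infty$, it follows that $\X$ contains every finite dimensional normed space, in particular $\ell^4_d$, with distortion $2$.
\end{enumerate}

\end{document}
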